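# Arbitrarily Precise Approximate Simulation for Hierarchical Control of Continuous Piecewise Affine Systems: Tests, Input Cost and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical control of a piecewise affine (PWA) system rests on a bound for the output error between the system and its abstraction. We ask when every bound $\delta>0$ can be attained. The system is assumed continuous, with a mode-independent output matrix, measured state and no a priori input bound. Disturbances of arbitrary known size act in all state directions. First, we show that in dimension $n$, at most $n+1$ linear programs decide whether arbitrary precision is attainable without *preload*, that is, without an abrupt and lasting displacement of the internal state. If the dynamics is odd at infinity, the same test is necessary and sufficient among all interfaces. Second, when the test succeeds at step $r$, an explicit interface uses inputs of order $\delta^{1-\phi_{2r-1}}$ on bounded time intervals, where $\phi_k$ is the $k$-th Fibonacci number. This exponent is optimal in the worst case. Finally, if preload is allowed and no symmetry is assumed, the question is undecidable, already with 22 states, one output and a constant input matrix.

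## I. Introduction

PWA models describe plants with contact, saturation and other changes of regime. Direct controller synthesis for them becomes expensive as the dimension and the number of modes grow. Hierarchical control instead plans on a simple model, the *abstraction*, and translates the plan through an *interface* [2], [3].

Song et al. [1] carried this approach to PWA systems under bounded disturbances. They solve linear equations and matrix inequalities for each mode. The resulting error bound grows with the disturbance, the abstract input and the abstract state, and they identify its improvement as the step needed for more general planning tasks. Later work treats nonlinear plants through invariance equations [4] and input-constrained linear plants through a weaker simulation relation [5]. These are sufficient conditions. When they return a large bound, they do not tell whether the certificate or the plant is at fault.

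The underlying question is which plants allow the error to be made as small as desired, and at what price. For linear plants, solvability is a case of almost disturbance decoupling, settled by Willems [6]. Sufficient conditions are known for smooth nonlinear systems [7], and exact decoupling of continuous PWA systems was studied in [8]. Controllability has been characterized for particular piecewise linear and switching classes [9]–[11], while long-time properties of general PWA systems are undecidable [12]. We know of no earlier necessary and sufficient condition for arbitrarily precise tracking by multimodal PWA systems.

For continuous PWA systems with a common output matrix, measured state and unrestricted inputs, we prove the following.

1. A linear programming test characterizes arbitrary precision without preload. For systems that are odd at infinity, it characterizes arbitrary precision outright. A second test decides whether the full state can also be returned close to the lifted abstract state arbitrarily often (Theorems 1 and 2).
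2. If the test succeeds at step $r$, the worst-case input amplitude has order $\delta^{1-\phi_{2r-1}}$ (Theorems 1 and 3). The powers of $1/\delta$ are $0,1,4,12,33,\dots$, against $0,1,2,3,4,\dots$ for chains of integrators.
3. When preload is allowed and no symmetry is assumed, the problem is undecidable (Theorem 4). The obstruction occurs in arbitrarily short time and with a globally Lipschitz vector field.

Several ingredients are classical. For linear systems our recursion is the subspace algorithm of geometric control [6]. Reusing two-sided directions as new controls is an idea from [9], [10], [13]. The cost of fast linear control was found by Seidman [14]. The affine coding of Turing machines follows [12], [15], and geometrically shrinking computation steps appear in [16] for discontinuous fields.

Section II states the problem. Section III contains the results and proofs, Section IV gives two examples, and Section V concludes.

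## II. Background

### A. Problem Formulation

The concrete system is

$$\Sigma:\quad \dot x=f(x,u)+c,\qquad y=Cx, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $y\in\mathbb R^q$, and $C$ has rank $q\ge1$. The map $f$ is continuous, and

$$f(x,u)=A_ix+B_iu+d_i\quad\text{on}\quad \mathcal X_i=\{(x,u):E_i(x,u)\ge e_i\},\qquad i\in\mathcal I .$$

The finitely many nonempty polyhedra $\mathcal X_i$ cover $\mathbb R^{n+p}$. Inputs are measurable and locally bounded. Saturations, if present, are part of $f$. The disturbance is measurable, with $|c(t)|\le\bar c$. Put $b=\max_i|d_i|$ and $L=\max_i\|A_i\|$, so that $f$ is $L$-Lipschitz in $x$.

The abstraction is any linear or PWA system

$$\Sigma':\quad \dot\xi=F_j\xi+G_j\hat u,\qquad \hat y=H\xi,\qquad |\hat u|\le\bar u. \tag{2}$$

We use only two of its properties: $|\dot\xi|\le\nu(1+|\xi|)$ for some $\nu$, and $\xi\equiv0$ is a trajectory. Fix $P$ with $CP=H$ and put $\tilde x=x-P\xi$, so that $y-\hat y=C\tilde x$.

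*Remark 1.* The model in [1] also permits discontinuous dynamics and mode-dependent output matrices. These are not covered here, except that jumps in the offsets can be absorbed in $c$ when an interface is designed.

### B. Robust Approximate Simulation with Arbitrary Precision

An interface is a causal rule that produces $u$ from measurements of $x$ and $\xi$. It may depend on $\bar c$.

**Definition 1.** An interface has *precision* $\delta$ if $\tilde x(0)=0$ implies $|y(t)-\hat y(t)|\le\delta$ for all $t\ge0$, all trajectories of $\Sigma'$ and all disturbances. We say that $\Sigma$ *simulates $\Sigma'$ with arbitrary precision* if such an interface exists for every $\bar c$ and every $\delta\in(0,1]$.

The pairs $(\xi,x)$ visited under such an interface form a robust approximate simulation relation in the sense of [1]. Definition 1 puts no condition on the internal state, so we also consider two stronger properties.

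**Definition 2.** The simulation is:

- *without preload* if the interfaces can be chosen so that, when $\xi\equiv0$, every subinterval of $[0,1]$ of length $\delta$ contains a time $t$ with $|x(t)|\le M(t+\delta)$, where $M$ may depend on $\bar c$ but not on $\delta$ or $c(\cdot)$;
- *tight* if the interfaces can be chosen so that every time interval of length $\delta$ contains a time $t$ with $|\tilde x(t)|\le\delta$.

Both properties allow the brief state peaks typical of high-gain control. Preload means that the state is displaced at once and stays displaced, as when a gripper is tightened before it carries a load.

## III. Main Results

We first define the test and design an interface for systems that pass it. We then prove necessity, optimality of the input cost, and undecidability of the unrestricted problem. Throughout, $\phi_0=0$, $\phi_1=1$ and $\phi_{k+1}=\phi_k+\phi_{k-1}$.

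### A. A Cone Recursion for a PWA System

The dynamics at infinity is

$$g(x,u)=\lim_{\lambda\to\infty}f(\lambda x,\lambda u)/\lambda .$$

Writing $\operatorname{co}$ for the convex hull, set $R_0=\{0\}$ and

$$K_k=\operatorname{co}\,g(R_{k-1}\times\mathbb R^p),\qquad S_k=K_k\cap(-K_k),\qquad R_k=S_k\cap\ker C. \tag{3}$$

The state can be moved almost instantly along the cone $K_k$. Along the subspace $R_k$ these moves are reversible and leave the output unchanged, so $R_k$ can serve as an additional input.

**Lemma 1.**

(a) The map $g$ exists, is positively homogeneous and $L$-Lipschitz in $x$, and satisfies $|f-g|\le b$.

(b) The cones $K_k$ are polyhedral. The sequences (3) increase and are constant for $k\ge n-q+1$.

(c) Denote their limits by $K^*,S^*,R^*$. The conditions $CK^*=\mathbb R^q$ and $K^*=\mathbb R^n$ can be checked by linear algebra and at most $n+1$ linear programs. The numbers of variables and constraints in each are linear in $|\mathcal I|(n+p)$ and in the number of cell inequalities.

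*Proof.* Every ray from the origin has an unbounded intersection with some cell. Hence the recession cones $\mathcal X_i^\infty=\{E_i(x,u)\ge0\}$ cover $\mathbb R^{n+p}$. Since $f$ is globally Lipschitz, the limit defining $g$ can be computed along a parallel ray inside $\mathcal X_i$. This gives $g=A_ix+B_iu$ on $\mathcal X_i^\infty$.

The continuous function $\lambda\mapsto f(\lambda x,\lambda u)/\lambda$ has derivative $-d_i/\lambda^2$ on each of its pieces. Integration over $[1,\infty)$ gives $|f-g|\le b$, proving (a).

It follows that

$$K_k=\sum_{i\in\mathcal I}[A_i\ \ B_i]\big(\mathcal X_i^\infty\cap(R_{k-1}\times\mathbb R^p)\big).$$

This cone is polyhedral. Monotonicity follows by induction, and the subspaces $R_k\subseteq\ker C$ increase strictly until they become constant. This proves (b).

For (c), the last formula has the form $K_k=\{D\omega:E\omega\ge0\}$. The subspace $S_k$ is the image under $(\omega,\omega')\mapsto D\omega$ of the cone

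$$Q=\{(\omega,\omega'):E\omega\ge0,\ E\omega'\ge0,\ D(\omega+\omega')=0\},$$

and hence also of its span. The span is determined by the equations and by those inequalities that are equalities on all of $Q$. One linear program finds these inequalities by maximizing the sum of the slacks, each truncated at 1. One further program of the same kind treats $CK^*$. ∎

This is a count of linear programs. We make no claim about the bit length of the intermediate subspaces.

### B. An Interface of Arbitrary Precision

A *plan* on $[0,T]$ consists of an absolutely continuous curve $\gamma$ and a piecewise constant input $u$. Its *defect* is

$$\Delta=\int_0^T|\dot\gamma-g(\gamma,u)|\,dt.$$

Defects add under concatenation. Translating $\gamma$ by $z$ adds at most $LT|z|$. If $\gamma(0)=0$ and $u$ is applied to (1), Lemma 1 and Gronwall's inequality give

$$|x(t)-x(0)-\gamma(t)|\le e^{Lt}\big(\Delta+t(L|x(0)|+b+\bar c)\big). \tag{4}$$

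**Lemma 2.** For each $k\ge1$ there is $M_k\ge1$ with the following property. For all $v\in K_k$ and $0<h\le\varepsilon\le\eta\le1$, some plan from $0$ to $v$ satisfies

$$T\le M_kh,\qquad \Delta\le M_k\varepsilon|v|,\qquad \operatorname{dist}\big(C\gamma(t),[0,Cv]\big)\le M_k\eta|v|,$$

$$|u(t)|\le M_k|v|\,h^{-\phi_{2k-1}}\varepsilon^{-\phi_{2k-2}}\eta^{1-\phi_{2k-1}}. \tag{5}$$

*Proof.* We use induction on $k$. By homogeneity assume $|v|=1$. Implied constants depend only on $\Sigma$ and $k$.

The cone $K_k$ is generated by finitely many values of $g$ on $R_{k-1}\times\mathbb R^p$. By Carathéodory's theorem, $v$ is a nonnegative combination of linearly independent generators. Therefore

$$v=\sum_{j=1}^n g(z_j,u_j),\qquad z_j\in R_{k-1},\qquad |z_j|+|u_j|=O(1).$$

Let $N=\lceil1/\eta\rceil$ and run $N$ times through $j=1,\dots,n$. Each time, starting from the current base point $z$, concatenate three pieces:

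1. Move by $z_j/h$, using a translated plan of level $k-1$.
2. Apply $u_j/h$ for time $h/N$, while $\gamma$ moves with velocity $g(z_j,u_j)/h$.
3. Move by $-z_j/h$, using a translated plan of level $k-1$.

For $k=1$ we have $z_j=0$, and pieces 1 and 3 are absent. For $k\ge2$ they exist because $\pm z_j\in K_{k-1}$. The new base point is $z+g(z_j,u_j)/N$. Thus the plan ends at $v$, and all base points lie within $O(\eta)$ of $[0,v]$.

During piece 2, the point $\gamma-z_j/h$ lies between consecutive base points and is therefore $O(1)$. Since $\dot\gamma=g(z_j/h,u_j/h)$, defect accumulates at rate $O(1)$. These pieces have total duration $nh$, total defect $O(h)$ and amplitude $O(1/h)$. They meet the output bound because $Cz_j=0$.

For pieces 1 and 3, use the parameters

$$(h',\varepsilon',\eta')=(h\varepsilon\eta,\ h\varepsilon\eta,\ h\eta).$$

Each such move has size $O(1/h)$ and lies in $\ker C$. Its duration is $O(h\varepsilon\eta)$ and its output excursion is $O(\eta)$. Its defect is $O(\varepsilon\eta)$, including the effect of a translation of size $O(1/h)$.

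There are $O(1/\eta)$ such moves, so their total duration is $O(h)$ and their total defect is $O(\varepsilon)$. By induction, their amplitude is at most a constant times

$$h^{-1}(h\varepsilon\eta)^{-\phi_{2k-3}-\phi_{2k-4}}(h\eta)^{1-\phi_{2k-3}}
=h^{-\phi_{2k-1}}\varepsilon^{-\phi_{2k-2}}\eta^{1-\phi_{2k-1}}. \qquad ∎$$

**Interface.** Suppose that $CK_r=\mathbb R^q$ and put $Z=C$. For a tight interface, suppose that $K_r=\mathbb R^n$ and put $Z=I$. Choose preimages in $K_r$ of the signed basis vectors of the range of $Z$. Combining them gives, for every $\tilde x$, a vector

$$v\in K_r,\qquad Zv=-Z\tilde x,\qquad |v|\le M_0|Z\tilde x|. \tag{6}$$

Fix parameters $\varepsilon,\rho\in(0,1]$ and let $t_0=0$. At the sampling time $t_l$, set

$$N_l=1+|x(t_l)|+|\xi(t_l)|,\qquad \tau_l=\varepsilon\rho/N_l,\qquad t_{l+1}=t_l+\tau_l .$$

Choose $v$ by (6) for $\tilde x(t_l)$. Apply the input of Lemma 2 with parameters $(\tau_l/M_r,\varepsilon,1)$, and then apply $u=0$ until $t_{l+1}$. The quantity $|Z\tilde x|$ acts as a simulation function at the sampling times.

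**Theorem 1.** Suppose that $CK_r=\mathbb R^q$. For every $\Sigma'$ and $\bar c$ there is $M$ such that, for each $\delta\in(0,1]$, suitable parameters give this interface precision $\delta$. Moreover $\tau_l\le\delta$, $t_l\to\infty$, and

$$|x(t_{l+1})-x(t_l)|\le MN_l\tau_l,\qquad N_l\le N_0e^{Mt_l}, \tag{7}$$

$$|u(t)|\le M\delta\,(N_l/\delta)^{\phi_{2r-1}}\qquad (t_l\le t<t_{l+1}). \tag{8}$$

If $K_r=\mathbb R^n$ and $Z=I$, then in addition $|\tilde x(t_l)|\le\delta$. In that case (8) is uniform in time along bounded abstract trajectories.

*Proof.* Assume $|Z\tilde x(t_l)|\le\rho$, so that $|v|\le M_0\rho$. Extend the plan to $[0,\tau_l]$ by $\gamma=v$ and $u=0$. This adds at most $L|v|\tau_l$ to its defect.

By (4), and since $\tau_lN_l=\varepsilon\rho$,

$$x(t_l+t)=x(t_l)+\gamma(t)+O(\varepsilon\rho),\qquad \xi(t_l+t)=\xi(t_l)+O(\varepsilon\rho) \tag{9}$$

for $0\le t\le\tau_l$. The constants do not depend on $\varepsilon$, $\rho$ or $l$.

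By (6), $|Z\tilde x(t_{l+1})|=O(\varepsilon\rho)$. Fix $\varepsilon$ so that this is at most $\rho$. The assumption then propagates to all $l$. It suffices that $|Z\tilde x(0)|\le\rho$, which we use in Theorem 4.

Lemma 2 gives $|C\gamma|=O(\rho)$, so (9) gives $|C\tilde x|=O(\rho)$ at all times. Take $\rho$ to be a sufficiently small fixed multiple of $\delta$. This yields precision $\delta$ and $\tau_l\le\delta$. If $Z=I$, it also yields $|\tilde x(t_l)|\le\delta$.

By (9), both $x$ and $\xi$ change by $O(\rho)=O(N_l\tau_l)$ from one sample to the next. This proves (7). It also gives $N_l\le N_0+O(l\rho)$, so $\sum_l\tau_l=\infty$. Finally, (8) is (5) for the chosen parameters. ∎

The precision in Theorem 1 does not deteriorate as $|\xi|$ grows. For $Z=C$ we claim only the growth bound (7), not internal stability.

### C. Necessity of the Tests

**Theorem 2.** For every system (1) and every abstraction (2):

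(i) $\Sigma$ simulates $\Sigma'$ with arbitrary precision and without preload if and only if $CK^*=\mathbb R^q$.

(ii) It does so tightly if and only if $K^*=\mathbb R^n$.

(iii) Suppose that $K^*$ is a subspace, as is the case when $g(-x,-u)=-g(x,u)$. Then $\Sigma$ simulates $\Sigma'$ with arbitrary precision if and only if $CK^*=\mathbb R^q$.

When a test fails, the corresponding property fails for each fixed $\bar c>b$.

*Proof.* Sufficiency follows from Theorem 1. For (i), note that (7) gives $|x(t_l)|=O(t_l)$ on $[0,1]$ when $\xi\equiv0$ and $x(0)=0$. If $g$ is odd, each $K_k$ is symmetric and hence a subspace.

For necessity, suppose that the relevant test fails and let $\bar c>b$. There is a unit vector $\theta$ with $\theta^Tk\le0$ for all $k\in K^*$. In (i) and (iii) we can take $\theta\in\operatorname{im}C^T$. Let $\xi\equiv0$, $x(0)=0$ and $c=-\bar c\theta$. Consider any input that keeps $|y|\le\delta\le1$.

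Let $W$ be the orthogonal projection onto $(S^*)^\perp$. Put $w=Wx$ and $w^*(t)=\max_{[0,t]}|w|$. Since $R^*=\ker W\cap\ker C$, the distance from $x$ to $R^*$ is $O(|w|+|y|)$. Comparing $f$ with $g$ at the nearest point of $R^*$ gives

$$\dot x=k+d+c,\qquad k(t)\in K^*,\qquad |d|\le b+L'(|w|+\delta) \tag{10}$$

for a constant $L'$. Multiplying by $\theta^T$ and integrating, we obtain

$$\bar c-b\le |\theta^Tx(t)|/t+L'\big(w^*(t)+\delta\big). \tag{11}$$

Next we show that $w$ cannot peak and return quickly. The polyhedral cone $WK^*$ contains no line. Hence there is a vector $\ell$ with $\ell^TWk\ge|Wk|$ for all $k\in K^*$. By (10),

$$\int_0^t|Wk|\le|\ell|\Big(|w(t)|+\int_0^t|d+c|\Big).$$

Consequently

$$w^*(t)\le|\ell||w(t)|+(1+|\ell|)\,t\,\big(b+\bar c+L'(w^*(t)+1)\big).$$

For $t$ below a fixed positive constant, this implies

$$w^*(t)\le2|\ell||w(t)|+O(t). \tag{12}$$

Now choose $t\in[\sqrt\delta,\sqrt\delta+\delta]$ as follows.

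- In (i), absence of preload provides $t$ with $|x(t)|=O(\sqrt\delta)$. Also $|\theta^Tx(t)|=O(|y(t)|)=O(\delta)$.
- In (ii), tightness provides $t$ with $|x(t)|\le\delta$.
- In (iii), take any $t$. Here $WK^*=\{0\}$, so we may take $\ell=0$. Again $|\theta^Tx(t)|=O(\delta)$.

In every case (11) and (12) give $\bar c-b=O(\sqrt\delta)$, which is false for small $\delta$. ∎

*Remark 2.* The tests depend neither on the abstraction nor on the bounded cells. The necessity proof uses a single constant disturbance, so knowing the disturbance in advance would not help.

### D. Optimality of the Input Cost

The Fibonacci exponent comes from two effects. Keeping the output small can force frequent switching, and every switch can leave an error of fixed sign. The following system exhibits both.

Let $r\ge2$. The states are $x_1,\dots,x_{r-1}\in\mathbb R^2$ and $y_0,\dots,y_{r-1}\in\mathbb R$. The $y_j$ are the outputs, and $x_0=u\in\mathbb R^2$ is the input. Let $\sigma$ be the second largest of the $2r$ numbers $|x_j^1|,|x_j^2|$, $0\le j\le r-1$. Consider

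$$\dot x_j=x_{j-1},\quad \dot y_j=|x_j^1|-|x_j^2|\quad(1\le j\le r-1),\qquad \dot y_0=x_{r-1}^1+8\sigma. \tag{13}$$

With a disturbance added, this is a system (1) with $b=0$. Its cells depend on both state and input.

**Theorem 3.** System (13) satisfies $K_r=\mathbb R^n$. For $\bar c=1$ and $\delta\le2^{-10}$, every interface of precision $\delta$ must, for $\xi\equiv0$ and a suitable constant disturbance, use an input with

$$\|u\|_{L^\infty[0,9\delta]}\ge2^8\delta\,(2^{10}\delta)^{-\phi_{2r-1}} .$$

Thus the exponent in (8) cannot be improved in general, even if preload is allowed.

*Proof.* If only one coordinate of $x_0,\dots,x_{r-1}$ is nonzero, then $\sigma=0$. Taking $u=\pm e_1,\pm e_2$ shows that $R_1$ contains the $x_1$-plane.

Suppose that $R_k$ contains the $x_k$-plane, where $1\le k\le r-2$. The choices $x_k=\pm e_1,\pm e_2$ give the velocities $(\pm1,0,1)$ and $(0,\pm1,-1)$ in the coordinates $(x_{k+1},y_k)$. These positively span $\mathbb R^3$. Hence $S_{k+1}$ contains these three coordinates, and $R_{k+1}$ contains the $x_{k+1}$-plane. For $k=r-1$, the same choices give $(\pm1,1)$ and $(0,-1)$ in $(y_0,y_{r-1})$. Therefore $K_r=\mathbb R^n$.

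For the lower bound, start at zero, add the disturbance $1$ to $\dot y_0$, and suppose that $|y|\le\delta$. We use the maximum norm on $\mathbb R^2$, and all integrals are over subsets of $[0,9\delta]$. Define

$$E=\delta+\int\sigma,\qquad m_j(\alpha)=\int_{\{|x_j|\ge\alpha\}}|x_j| .$$

The inequality $y_0(9\delta)\le\delta$ gives $\int|x_{r-1}|\ge8E$. Therefore

$$m_{r-1}(1/4)\ge8E-9\delta/4\ge4E. \tag{14}$$

We claim that, for $1\le j\le r-1$, $\mu\ge4$ and $\alpha\ge2^8\delta$,

$$m_j(\alpha)\ge\mu E\ \Longrightarrow\ m_{j-1}(\alpha')\ge\mu'E,\qquad \mu'=\frac{\alpha\mu}{64\delta},\quad \alpha'=\frac{\alpha\mu'}4. \tag{15}$$

Let $D=|x_j^1|-|x_j^2|=\dot y_j$. Let $\chi$ be the odd function that equals $0$ on $[0,\tfrac14]$, equals $1$ on $[\tfrac12,\infty)$, and is affine in between. Put $\psi=\chi(D/\alpha)$. Then $\psi D\ge0$ and $|\dot\psi|\le8|x_{j-1}|/\alpha$. Also $\dot\psi=0$ where $|x_j|<\alpha/4$.

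Where $|x_j|\ge\alpha$, either $\sigma\ge|x_j|/2$, or else $|D|\ge|x_j|-\sigma\ge|x_j|/2$ and $\psi D=|D|$. Integration by parts now gives

$$\mu E\le2\int\sigma+2\int\psi\dot y_j\le2E+\frac{16\delta}{\alpha}J,\qquad J=\int_{\{|x_j|\ge\alpha/4\}}|x_{j-1}| .$$

Since $\mu\ge4$, it follows that $J\ge2\mu'E$.

On the part of this domain where $|x_{j-1}|<\alpha'$, we have

$$|x_{j-1}|\le\mu'\min\{|x_{j-1}|,\alpha/4\}\le\mu'\sigma,$$

because $\mu'\ge1$. That part contributes at most $\mu'E$ to $J$, which proves (15).

In terms of $\beta=\alpha/(2^8\delta)$, the update in (15) is

$$\beta'=\beta^2\mu,\qquad \mu'=4\beta\mu .$$

By (14) we may start from $\beta=\beta_0=(2^{10}\delta)^{-1}\ge1$ and $\mu=4$. After $l$ steps, induction gives

$$\beta\ge\beta_0^{\phi_{2l+1}},\qquad \mu\ge4\beta_0^{\phi_{2l}} .$$

After $r-1$ steps we have $m_0(\alpha)>0$ for some $\alpha\ge2^8\delta\,\beta_0^{\phi_{2r-1}}$. Since $x_0=u$, the theorem follows. ∎

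### E. Undecidability When Preload Is Allowed

Theorem 2 leaves one case: $CK^*\ne\mathbb R^q$ and $K^*$ is not a subspace. We show that no algorithm settles it.

We use Hooper's theorem [17]. It states that no algorithm decides whether a deterministic Turing machine has a configuration, with arbitrary state and arbitrary contents of the whole tape, from which it never halts. The following consequence is standard [12], [15].

**Lemma 3.** Let $\Omega\subset[-1,1]^2$ be a finite union of disjoint closed rational rectangles. Let $\Phi:\Omega\to[-1,1]^2$ be rational and affine on each. It is undecidable whether $\Phi$ has an infinite orbit in $\Omega$. Such an orbit exists if and only if arbitrarily long finite orbits exist.

*Proof.* For the alphabet $\{0,\dots,m-1\}$, the *push* $t\mapsto(t+2\alpha)/(2m)$ maps $[0,1]$ onto an interval $I_\alpha$. These intervals are disjoint. Call the inverse maps *pops*.

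Code a half-tape by $\sum_{l\ge1}2\alpha_l(2m)^{-l}$. Code a configuration with state $j$ and half-tape codes $t,t'$ by $(2j+t,t')$. A machine step consists of pops, pushes and a change of $j$, so it is affine on each rectangle $(2j+I_\alpha)\times I_{\alpha'}$. Keep the non-halting rectangles and rescale.

An infinite run gives an infinite orbit. Conversely, decode any $t\in[0,1]$ by popping as long as possible and padding with zeros. Decoding commutes with pushes and pops, so an infinite orbit gives an infinite run. The last assertion follows from compactness of $\Omega$ and continuity of $\Phi$. ∎

**Theorem 4.** Fix any abstraction (2) with scalar output. It is undecidable whether a continuous system

$$\dot x=A_ix+Bu+c,\qquad y=Cx,$$

with rational data, polyhedral cones in the state space as cells, and $(n,p,q)=(22,9,1)$, simulates it with arbitrary precision.

*Proof.* We construct a system from $\Phi$ and show that it has the property exactly when $\Phi$ has an infinite orbit. The construction uses maximum norms.

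**The system.** Form an undirected graph on $\mathbb R\times\mathbb R^2$ by joining

$$\lambda(1,\omega)\quad\text{to}\quad2\lambda(1,\Phi(\omega)),\qquad \lambda>0,\ \omega\in\Omega.$$

Call the first coordinate of a vertex its *level*. Let $\Gamma\subset\mathbb R^6$ consist of zero and all ordered pairs of adjacent vertices. It is a finite union of rational polyhedral cones. Write $a^+=\max\{a,0\}$, and let $\operatorname{sat}_a$ clip each component to $[-a^+,a^+]$.

The state consists of the following variables:

- $z=(X,Y,\zeta)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, holding two registers and a flag;
- six scalars $w,s,m,e,a,y$, where $y$ is the output;
- $v=(v_0,v',v_8)\in\mathbb R\times\mathbb R^7\times\mathbb R$.

The undisturbed equations are

$$\begin{aligned}
&\dot v=u,\qquad \dot w=|v_0|,\qquad \dot s=w,\qquad \dot z=\operatorname{sat}_{30w}(v'),\\
&\dot m=s,\qquad \dot e=m-\Pi,\qquad \dot a=e^+,\qquad \dot y=\operatorname{sat}_a(v_8).
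\end{aligned}\tag{16}$$

With $X_0,Y_0$ denoting the levels of the registers, the penalty is

$$\begin{aligned}
\Pi={}&(s-X_0)^++(s-Y_0)^+\\
&+\min\{|\dot X|,(s+\zeta)^+\}+\min\{|\dot Y|,(s-\zeta)^+\}\\
&+\min\{\operatorname{dist}((X,Y),\Gamma),(s-|\zeta|)^+\}.
\end{aligned}$$

Here $\dot X,\dot Y$ abbreviate components of $\operatorname{sat}_{30w}(v')$. The right side of (16) is continuous and linear on finitely many rational cones. These are computable from $\Phi$, using Fourier–Motzkin elimination for the distance term.

Zero penalty lets $X$ move only when $\zeta\le-s$, and $Y$ only when $\zeta\ge s$. In between, the registers must be adjacent. The output can be controlled only after $e$ has been positive.

**Step 1: an infinite orbit lets $a$ become positive in arbitrarily short time.** Let $\omega_0,\omega_1,\dots$ be an orbit, and fix $T>0$ and an integer $N$. For the moment treat $v$ as the input, take $w\equiv1$, and start the other variables at zero. Then $s=t$. Put

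$$t_j=2^{j-N}T,\qquad V_j=2t_j(1,\omega_j).$$

On $[0,t_0]$, move $z$ linearly to $(V_0,V_1,0)$. There $\Pi\le5s$.

At time $t_j$, the registers hold $V_j$ and $V_{j+1}$ in some order. Divide $[t_j,t_{j+1}]$ into thirds and make one linear move in each:

1. Move $\zeta$ to $\pm t_{j+1}$, with the sign that frees the register holding $V_j$.
2. Move that register to $V_{j+2}$.
3. Return $\zeta$ to zero.

All speeds are at most 30, and $\Pi=0$ on $[t_0,T]$. Hence

$$e(T)\ge T^3/6-5t_0^2/2>0$$

for large $N$, and so $a(T)>0$.

This strict inequality survives small changes of the initial state and small $L^1$ changes of $v$. We can therefore raise $w$ from 0 to 1 by a short initial pulse, and replace $v$ by a continuous piecewise linear function starting at zero. Thus $a>0$ is reachable from the origin of (16) in arbitrarily short time.

**Step 2: this gives arbitrary precision.** Any positive multiple of the trajectory from Step 1 is a plan with zero defect. By (4), from any state and under any bounded disturbance, we can therefore raise $a$ above any level within any prescribed time. This does not use the input $u_8$. Also, $\dot a\ge-\bar c$ always holds.

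Without clipping, $(y,v_8)$ is a double integrator, which passes the test. Take its interface from Theorem 1, with tolerance $\rho\le\delta$ for the initial output error. Hold $u_8=0$ on $[0,T]$, with $T\le1$ so small that the output error stays below $\rho$, and then start that interface.

By (7) and (8), the unclipped loop satisfies $|v_8(t)|\le A(t)$, where $A$ is an increasing function known from the initial states. At each integer time $l\ge0$, start a maneuver that ensures

$$a(l+T)\ge A(l+2)+\bar c.$$

Then $a(t)\ge A(t)$ for all $t\ge T$. The clipping is inactive, and precision $\delta$ is attained.

**Step 3: arbitrary precision gives paths with small penalty.** Take $\xi\equiv0$ and let a constant disturbance act on $y$ alone. If $e\le0$ on $[0,T]$, then $a=0$ there and $y(T)=\bar cT$. Arbitrary precision therefore gives trajectories from zero, undisturbed except in $y$, with $e(T)>0$ for arbitrarily small $T\le1$. For these,

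$$\int_0^T\Pi\,dt<\int_0^Tm\,dt\le T\int_0^Ts\,dt. \tag{17}$$

In particular $s(T)>0$. The function $w$ is nonnegative and nondecreasing, so $s\le w$. Also $|z|\le30s$.

Where $s>0$, use the new time $\tau=\ln s\in(-\infty,\ln s(T)]$. Then

$$dz/d\tau=(s/w)\dot z,\qquad |dz/d\tau|\le30s .$$

Let $\hat\Pi$ be $\Pi$ with $d/d\tau$ in place of $d/dt$, and put $Q=\hat\Pi/s$. Since $s\le w$, we have $\hat\Pi\le\Pi$.

Write $s\,dt=\mu(\tau)\,d\tau$, where $\mu=s^2/w$. By (17),

$$\int Q\mu\,d\tau\le T\int\mu\,d\tau,\qquad 0<\int\mu\,d\tau<\infty.$$

Monotonicity of $w$ gives $\mu(\tau)\le e^{2l}\mu(\tau-l)$ for $l\ge0$. Hence, for any fixed $N$,

$$\int\mu(\tau)\int_0^NQ(\tau-l)\,dl\,d\tau\le Ne^{2N}T\int\mu\,d\tau .$$

Some window of length $N$ therefore satisfies $\int Q\,d\tau\le Ne^{2N}T$.

Shift this window to $[0,N]$ and rescale $(z,s)$ so that $s=e^\tau$. This leaves $Q$ unchanged. The rescaled paths and their derivatives are bounded by $30e^N$. Letting $T\to0$, the Arzelà–Ascoli theorem gives a uniform limit $z$ with the following properties:

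- $s\le X_0,Y_0\le30s$ throughout;
- $(X,Y)\in\Gamma$ wherever $|\zeta|<s$;
- $X$ is locally constant on $U_X=\{\zeta>-s\}$, and $Y$ is locally constant on $U_Y=\{\zeta<s\}$.

The first two follow from $|z|\le30s$ and continuity of the corresponding penalty terms. For the third, take a compact interval in $U_X$. On it, the approximating paths eventually satisfy $s+\zeta\ge\kappa$ for some $\kappa>0$. Thus $\int\min\{|dX/d\tau|,\kappa\}\,d\tau\to0$. The derivatives are uniformly bounded, so $\int|dX/d\tau|\,d\tau\to0$. The argument for $Y$ is the same.

**Step 4: the limit path gives a long orbit.** The relatively open sets $U_X$ and $U_Y$ cover $[0,N]$. Divide $[0,N]$ into finitely many closed intervals contained alternately in one and the other. On each interval, record the value of the register that is constant there.

At a common endpoint we have $|\zeta|<s$, so consecutive recorded values are adjacent. They form a walk from a vertex of level at most 30 to a vertex of level at least $e^N$.

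Take a shortest walk between these two vertices. Since $\Phi$ is single-valued, each vertex has at most one neighbor of higher level. A shortest walk thus has no downward step followed by an upward step. It therefore begins with at least $\log_2(e^N/30)$ upward steps, and these form an orbit of $\Phi$.

As $N$ is arbitrary, $\Phi$ has an infinite orbit. Lemma 3 completes the proof. ∎

*Remark 3.* The maps $\Phi$ with no infinite orbit can be enumerated, by checking orbits of each finite length. The systems that admit arbitrary precision therefore cannot be enumerated. In particular, no class of finite, algorithmically checkable certificates is both sound and complete for this property.

## IV. Examples

### A. Case 1: Two Outputs with One Input

Consider

$$\dot x_1=u,\qquad \dot y_1=x_1,\qquad \dot y_2=|x_1|-2\min\{|x_1|,|u|\},$$

with output $(y_1,y_2)$. Each mode, taken alone as a linear system, has $\dim CK^*=1$. By Theorem 2(iii), none of them admits arbitrary precision.

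For the PWA system, $R_1$ is the $x_1$-axis. The cone $K_2$ contains this axis and the vectors $(0,\pm1,1)$ and $(1,\pm1,-1)$, so $K_2=\mathbb R^3$. The system therefore tightly simulates a planar single integrator, with inputs of order $1/\delta$ along bounded paths. Switching provides an ability that no single mode has.

### B. Case 2: Preload

Consider the two systems

$$\dot a=\pm|u_1|,\qquad \dot y=\operatorname{sat}_a(u_2).$$

For both signs, $K^*$ is a half-line on the $a$-axis and $CK^*=\{0\}$.

With the plus sign, a short pulse raises $a$, and high-gain feedback in $u_2$ then rejects the disturbance. Repeating the pulse as in Step 2 above gives arbitrary precision. By Theorem 2(i), the preload cannot be avoided.

With the minus sign, let a constant disturbance act on $y$ alone and start from zero. Then $a\le0$ and $y=\bar ct$, so no finite precision is possible. Theorem 4 shows that no algorithm decides in general whether preload yields arbitrary precision.

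## V. Conclusion

For continuous PWA systems with a common output matrix, measured state and unrestricted inputs, a short sequence of linear programs decides whether hierarchical control can be made arbitrarily precise without preload. The same test settles the unrestricted question for systems that are odd at infinity, whereas that question is undecidable in general. When the test succeeds, the worst-case input cost has a sharp Fibonacci exponent. Discontinuous dynamics, static interfaces, and the exact cost exponent of an individual system remain open.
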